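\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{\bf Recovering Time Series Mixtures from Three Autocovariances per Individual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed clustering of time series, each individual releases a small scatter matrix made of its first $K$ sample autocovariances. Under the Wishart model for these matrices, nothing beyond lag $K-1$ can be learned. We show that their exact distribution retains every parameter. For every series length $n\ge3$, three sample autocovariances identify any finite mixture of stationary Gaussian processes: the number of groups, their weights, their autocorrelations at all $n-1$ lags, and an arbitrary distribution of individual variances in each group. As the number $I$ of individuals grows, one upload of three numbers and one broadcast then let individuals label themselves with the Bayes risk of the complete data. We also find the price of the compression. For separated autoregressive groups of order $p\ge K$, the minimax squared error is of exact order $\min(1,n^{m-2}/I)$, where $m=\lceil p/(K-1)\rceil$. When $K\ge5$ this holds with arbitrary unknown individual variances. For a spectral density of smoothness $\beta$ the rate is $(\log n/\log I)^{2\beta}$.
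\end{abstract}

\section{Introduction}
\label{intro}

Studies built on sensors and personal devices record one time series for each of many individuals. The series are often too large or too sensitive to be pooled, so the analyst receives a few numbers from each. Sample autocovariances at the first lags are the usual choice. The analyst then hopes to find the groups in the population and to fit a model for each, and has to ask what was lost when the series were summarized.

Clustering methods for time series differ in how much of the data they use; see \citet{liao2005} for a survey. Model based methods fit mixtures of autoregressive (AR) or state space models to complete series \citep{xiong2002,hoare2022,chen2022,bakshi2023}. Feature based methods compare short vectors such as autocorrelations \citep{durso2009}. They are easy to distribute, but their resolution is tied to the features selected. \citet{ren2020} joined the two approaches. They fit a Wishart mixture model (WMM) to $K\times K$ scatter matrices and convert the fitted scale matrices to AR($K-1$) models by the Yule-Walker (YW) equations. Their consistency theorem lets the length of each series diverge. It assumes that the number of groups is known, that the AR order is $K-1$, and that the variance is constant within groups. Their motivating setting is different: many individuals, series of modest length, unequal variances and an unknown order. It is natural to expect that $K$ must at least exceed the order, since a Wishart law depends on the process only through its first $K$ autocovariances.

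We prove that this limitation belongs to the Wishart approximation and not to the data. The mean of a scatter matrix depends on $K$ lags, but its variation from one individual to the next depends on all of them. Our main result is that $K=3$ identifies every finite mixture of stationary Gaussian processes, at every length, with no separation between groups and no assumption on the distribution of the variances. The groups may even have identical autocovariances at the lags that are released.

We then determine how many individuals are needed. The $j$th cumulant of the scatter matrices across individuals reaches lag $j(K-1)$, and it leads to a version of the YW equations for autoregressions of that order. Each additional block of $K-1$ lags multiplies the minimax risk by $n$. In particular, the first block beyond the scatter matrix can be estimated at the rate $1/I$, however long the series are.

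Section \ref{methods} sets out the model, the estimators and related methods. Section \ref{results} states the identification theorem, its consequence for clustering and the two minimax theorems, and gives examples. All proofs are in the Appendix.

\section{Methods}
\label{methods}

\subsection{Stationary Processes and Notation}

There are $I$ independent individuals, each with a zero-mean series $\by_i=(y_i^{(1)},\dots,y_i^{(n)})^T$. Put $q=K-1$. Individual $i$ releases
\[
\hat\gamma_i(k)=\frac1n\sum_{t=1}^{n-k}y_i^{(t)}y_i^{(t+k)},\qquad k=0,\dots,q,
\]
or equivalently the scatter matrix $[\mathbf S_i]_{rc}=n\hat\gamma_i(|r-c|)$.

An integral with no stated measure is an average over $\omega\in[-\pi,\pi]$. For an even function $u$, let $T(u)$ be the $n\times n$ Toeplitz matrix with entries $\int u\cos((r-c)\omega)$. For real $u$ its eigenvalues lie between $\min u$ and $\max u$. A process with spectral density $f$ has autocovariances $\gamma(k)=\int f\cos k\omega$, autocorrelations $\rho(k)=\gamma(k)/\gamma(0)$ and covariance matrix $T(f)$. Let $\cP_d$ be the span of $1,\cos\omega,\dots,\cos d\omega$, which is also the space of polynomials of degree at most $d$ in $x=\cos\omega$. For a vector $v=(v_0,\dots,v_q)$ write $u_v=\sum_kv_k\cos k\omega$, so that
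\begin{equation}\label{quad}
v\cdot\hat\gamma_i=n^{-1}\by_i^TT(u_v)\by_i .
\end{equation}
A causal AR($p$) process has $f=1/Q$ for a positive $Q\in\cP_p$. Its coefficient vector $\Phi$ is a smooth function of $Q$.

\subsection{Scatter Matrix Mixture Model}

Individual $i$ belongs to group $z_i=g\in\{1,\dots,G\}$ with probability $\pi_g>0$, and
\begin{equation}\label{model}
\by_i\mid\{z_i=g,\sigma_i\}\sim \mathrm N(0,\sigma_i^2\Gamma_g),
\end{equation}
where $\Gamma_g$ is a positive definite Toeplitz matrix. We consider three settings for the scales.
\begin{itemize}
\item[(R)] \emph{Random.} The $\Gamma_g$ are distinct and have unit diagonal. Given $z_i=g$, the scale $\sigma_i$ is drawn from an unknown distribution $H_g$ on $(0,\infty)$.
\item[(C)] \emph{Constant within groups.} Here $\sigma_i=1$ and $\Gamma_g=T(f_g)$, with the group variance absorbed in $f_g$.
\item[(H)] \emph{Heterogeneous.} Here $\Gamma_g=T(f_g)$, and $\sigma_1,\dots,\sigma_I$ are arbitrary unknown positive numbers.
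\end{itemize}

\subsubsection{Higher-Order Yule-Walker Equations}

For one group with covariance $T(f)$, the $j$th cumulant of \eqref{quad} is
\begin{equation}\label{cum}
\kappa_j(v\cdot\hat\gamma)=\frac{2^{j-1}(j-1)!}{n^j}\tr\{(T(f)T(u_v))^j\}
=\frac{2^{j-1}(j-1)!}{n^{j-1}}\Big\{\int f^ju_v^j+O(1/n)\Big\}.
\end{equation}
The second equality is the classical trace approximation, valid when $\sum k|\gamma(k)|<\infty$. The case $j=2$ is the formula of \citet{bartlett1946}. The powers $u_v^j$ span $\cP_{jq}$, so the $j$th cumulants across individuals estimate $\int f^j\cos k\omega$ for every $k\le jq$. If $f=1/Q$ is an AR($p$) density and $mq\ge p$, we may therefore solve
\begin{equation}\label{hyw}
\int Q^{-m}\cos k\omega=\int f^m\cos k\omega,\qquad k=0,\dots,p,
\end{equation}
for $Q$. The case $m=1$ is equivalent to the YW system. For $m\ge2$, \eqref{hyw} is the first-order condition of the strictly convex function $Q\mapsto\int\{Q^{1-m}/(m-1)+Qf^m\}$, so its solution is unique. Convex moment problems of this form are known in spectral estimation \citep{byrnes1998,zorzi2014}, where the prescribed moments are those of $f$ itself. The estimator of Section \ref{upper} locates the groups and then matches their first $m$ cumulants to the exact finite-$n$ values.

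\subsubsection{Estimating the Number of Groups and the Labels}
\label{sieve}

In setting (R) write $\vartheta=(G,(\pi_g,\Gamma_g,H_g)_{g\le G})$. Let $\psi_\vartheta$ be the characteristic function of $(\hat\gamma(0),\hat\gamma(1),\hat\gamma(2))$ and $\hat\psi$ its empirical version. We measure their distance in $L^2$ of the standard normal distribution on $\mathbb R^3$. Let $\Theta_L$ be the set of $\vartheta$ for which $G\le L$, each $H_g$ is supported in $[1/L,L]$, and all weights, eigenvalues of the $\Gamma_g$ and distances $\|\Gamma_g-\Gamma_h\|$, $g\neq h$, are at least $1/L$.

The analyst takes the smallest $L\le I$ for which $\min_{\Theta_L}\|\hat\psi-\psi_\vartheta\|\le I^{-1/4}$, or $L=I$ if there is none, and broadcasts a minimizer $\hat\vartheta$. Each individual then computes, from its own series,
\begin{equation}\label{label}
\hat z_i=\operatorname*{argmax}_g\ \hat\pi_g\int\varphi(\by_i;\sigma^2\hat\Gamma_g)\,d\hat H_g(\sigma),
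\end{equation}
where $\varphi(\cdot\,;\Gamma)$ is the $\mathrm N(0,\Gamma)$ density. No lag or AR order has to be selected.

\subsection{Related Methods}

Wishart mixtures were fitted by \citet{hidot2010} and applied to Toeplitz scatter matrices by \citet{ren2020}, which is the closest earlier work. Both \citet{ren2020} and \citet{li2026} account for serial dependence through an effective number of degrees of freedom. We use that dependence to recover the lags that were not released.

Guarantees for mixtures of linear dynamical systems \citep{chen2022,bakshi2023} and identifiability results for normal scale mixtures \citep{holzmann2006} assume that the complete observations are available. Compressive covariance sensing \citep{romero2016,eldar2020} recovers one Toeplitz matrix from a few linear measurements of each series. A fixed set of $d$ such measurements has a Gaussian law with $d(d+1)/2$ parameters, so $d$ must be at least of order $\sqrt n$. By contrast, the three standard quadratic measurements suffice for all $n$, and for mixtures. The limit of the cumulant generating function behind \eqref{cum} is familiar from large deviations of Gaussian quadratic forms \citep{bercu1997}. We have not found the inverse problem, of recovering the process from the law of a fixed number of sample autocovariances, treated before.

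\section{Results}
\label{results}

\subsection{Results for a Fixed Length}

\begin{theorem}\label{thm1}
Let $n\ge3$. In setting (R), the distribution of $(\hat\gamma_i(0),\hat\gamma_i(1),\hat\gamma_i(2))$ determines $G$ and, up to the order of the groups, all of $(\pi_g,\Gamma_g,H_g)_{g\le G}$.
\end{theorem}

There is no exceptional set of parameters, no bound on $G$ and no moment condition on the $H_g$. AR groups of all orders are covered at once. The statement is false for $K=1$, because changing the sign of every second observation preserves $\hat\gamma_i(0)$ and changes the sign of $\rho(1)$.

\begin{theorem}\label{thm2}
Fix $n\ge3$, and suppose in setting (R) that each $H_g$ has compact support in $(0,\infty)$. As $I\to\infty$, almost surely $\hat G=G$ eventually and, after relabeling, $\hat\pi_g\to\pi_g$, $\hat\Gamma_g\to\Gamma_g$ and $\hat H_g\to H_g$ weakly. With the same relabeling, the labels \eqref{label} satisfy
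\[
\frac1I\sum_{i=1}^I\Pr(\hat z_i\ne z_i)\longrightarrow 1-E\max_g\Pr(z_1=g\mid\by_1).
\]
\end{theorem}

The limit is the error of the best rule that knows all parameters and sees every complete series. Thus, in a large population, summarizing costs nothing in clustering accuracy, even when the series are short and the groups overlap.

\subsection{Minimax Rates}

We now let both $n$ and $I$ vary. Fix $K$, $G$ and $p\ge K$. Consider mixtures of AR($p$) groups with
\begin{equation}\label{class}
\frac1M\le f_g\le M,\qquad \pi_g\ge\frac1M,\qquad \sum_{k=1}^q\{\rho_g(k)-\rho_h(k)\}^2\ge\frac1{M^2}\quad(g\ne h),
\end{equation}
where $M$ is any constant above a threshold depending only on $G$. Define
\[
\mathcal R(n,I)=\inf_{\hat\Phi}\ \sup\ E\min_{\tau}\sum_{g=1}^G|\hat\Phi_g-\Phi_{\tau(g)}|^2 .
\]
The infimum is over all estimators based on $\mathbf S_1,\dots,\mathbf S_I$, and $\tau$ ranges over permutations. The supremum is over \eqref{class} and, in setting (H), over the $\sigma_i$.

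\begin{theorem}\label{thm3}
Let $m=\lceil p/(K-1)\rceil$. Assume setting (C) with $K\ge2$, or setting (H) with $K\ge5$. There are positive constants $c,C,n_0$, depending only on $K,p,G,M$, such that for all $n\ge n_0$ and $I\ge1$,
\[
c\min\Big(1,\frac{n^{m-2}}I\Big)\le\mathcal R(n,I)\le C\min\Big(1,\frac{n^{m-2}}I\Big).
\]
\end{theorem}

Uniformly consistent estimation is therefore possible if and only if $I/n^{m-2}\to\infty$. The usual pooled YW rate $1/(nI)$ corresponds to $m=1$ in this formula. For $m\ge3$, longer series make the problem harder. The summaries then become more nearly normal, and it is their departure from normality that carries the distant lags.

Without a finite order, the number of usable cumulants grows like $\log I/\log n$. Let $\mathcal F_\beta$ be the class of spectral densities with $1/M\le f\le M$ and $\sum_{k\ge1}k^{2\beta}\gamma(k)^2\le M^2$.

\begin{theorem}\label{thm4}
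Take $G=1$ in setting (C), and fix $K\ge2$, $\beta\ge1$ and $M\ge3$. There are positive constants $c,C,n_0$ such that for $n\ge n_0$ and $n\le I\le\exp\{n^{1/(2\beta+17)}\}$,
\[
c\Big(\frac{\log n}{\log I}\Big)^{2\beta}\le\inf_{\hat f}\sup_{f\in\mathcal F_\beta}E\int(\hat f-f)^2\le C\Big(\frac{\log n}{\log I}\Big)^{2\beta},
\]
where the infimum is over estimators based on $\mathbf S_1,\dots,\mathbf S_I$.
\end{theorem}

\subsection{Examples}

The application of \citet{ren2020} uses $K=8$ to capture a weekly effect in daily counts. Under the Gaussian model, Theorem \ref{thm3} shows that the same matrices support AR(14) group models with squared error of order $1/I$, whatever the individual variances. Order 21 requires $I\gg n$, and order 28 requires $I\gg n^2$.

Next take $K=3$ and two equally likely groups of unit variance,
\[
y^{(t)}=\pm\tfrac12\,y^{(t-7)}+\varepsilon^{(t)}.
\]
Their scatter matrices have exactly the same joint cumulants up to order three. By Lemma \ref{hell}, the Hellinger distance between the two laws is $O(1/n)$. Any rule that assigns individuals from the scatter matrices alone, including the WMM, therefore has error $1/2-O(1/n)$. Nevertheless, for each $n\ge8$, Theorem \ref{thm2} recovers both groups as $I\to\infty$, and the individuals label themselves at the Bayes risk. The analyst learns the group models while learning almost nothing about who belongs to which.

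\section{Conclusion}

A population of small scatter matrices determines the entire Gaussian mixture that produced it. The size $K$ of the matrices does not limit which models can be fitted, once $K\ge3$. It sets the number of individuals required, through the exponent $\lceil p/(K-1)\rceil-2$. The same fact is a caution for privacy: releasing few lags does not conceal the other lags of the population.

The results use Gaussianity and exact equality of the autocorrelations within a group. The estimators are designed to establish statistical limits, and we make no claim about their computational cost or their behavior in small samples. We have not settled whether $K=2$ suffices in Theorem \ref{thm1}, the upper bound of Theorem \ref{thm3} in setting (H) for $K\le4$, or the minimax rate for groups that are not separated as in \eqref{class}.

\bigskip
\begin{center}
{\large\bf APPENDIX}
\end{center}

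Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$ or $I$. Minimizers are chosen measurably.

\section{Proof of Theorem \ref{thm1}}

Let $E_+$ and $E_-$ be the vectors in $\mathbb R^n$ that are even and odd under reversal of time. Every symmetric Toeplitz matrix preserves both spaces. Put $N=\dim E_+=\lceil n/2\rceil$, $\mathcal T=\{T(u):u\in\cP_2\}$ and $X=T(\cos\omega)$. By \eqref{quad}, the data give $\by^TA\by$ for every $A\in\mathcal T$.

For $j=1,\dots,N$ let $\theta_j=(2j-1)\pi/(n+1)$, and let $v_j$ be the unit vector proportional to $(\sin t\theta_j)_{t\le n}$. These form an orthonormal basis of $E_+$, and $Xv_j=c_jv_j$ with distinct $c_j=\cos\theta_j$. With $e_t$ the coordinate vectors, put $e=(e_1+e_n)/\sqrt8$ and $\beta_j=e^Tv_j\ne0$. Since $T(x^2)=X^2+(e_1e_1^T+e_ne_n^T)/4$, we have
\begin{equation}\label{rankone}
T((x-a)(x-b))=(X-a\Id)(X-b\Id)+ee^T\quad\text{on }E_+ .
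\end{equation}

\begin{lemma}\label{irred}
The form $d(A)=\det(A|_{E_+})$, of degree $N$ on the three-dimensional space $\mathcal T$, is irreducible over $\mathbb C$.
\end{lemma}

\begin{proof}
Put $\chi(x)=\prod_j(c_j-x)$ and $R(x)=x+\sum_j\beta_j^2/(c_j-x)$. By the matrix determinant lemma, the determinant of \eqref{rankone} is
\[
D(a,b)=\chi(a)\chi(b)\,\frac{R(a)-R(b)}{a-b}.
\]
We use the standard monodromy argument for such difference quotients; see \citet{fried1970} for the polynomial case.

Let $\nu=(n+1)/2$, $x=\cos\omega$ and $C_t=\cos((t-\nu)\omega)$. The vector $\mathbf C=(C_1,\dots,C_n)^T$ satisfies $(X-x\Id)\mathbf C=-\sqrt2\,C_0e$. Hence
\[
R(x)=x+e^T(X-x\Id)^{-1}e=x-\frac{C_1}{2C_0}=\frac{\cos((\nu+1)\omega)}{2\cos\nu\omega}.
\]
The rational map $R$ has degree $N+1$. Its poles, including infinity, are simple, and $R'>0$ elsewhere on the real line. A critical point $x=\cos\omega$ is therefore not real, so $\sin\omega\ne0$ and $\cos\nu\omega\ne0$. Put $r=2R(x)$ and $\kappa=\nu/(\nu+1)$. The function $w\mapsto\cos((\nu+1)w)-r\cos\nu w$ and its derivative vanish at $\omega$, that is,
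\[
\cos((\nu+1)\omega)=r\cos\nu\omega,\qquad \sin((\nu+1)\omega)=\kappa r\sin\nu\omega .
\]
Squaring and adding gives $1=r^2\{\kappa^2+(1-\kappa^2)\cos^2\nu\omega\}$, so $r\ne0$. The second derivative of the same function is $-(2\nu+1)r\cos\nu\omega\ne0$, so the critical point is simple. The formula for the cosine of a difference gives
\[
x=r\{\kappa+(1-\kappa)\cos^2\nu\omega\}=\frac{\kappa r+1/r}{1+\kappa},
\]
so distinct critical points have distinct critical values.

The monodromy group of $R$ is thus transitive and generated by transpositions, and so it is the full symmetric group. For generic $a$, the $N$ roots of $D(a,\cdot)$ are the other points of the fiber of $R$ through $a$. The stabilizer of $a$ permutes them transitively. Also $D$ has no factor in one variable alone, because the polynomials $\chi$ and $\chi R$ are coprime. Hence $D$ is irreducible. Since $d(\Id)=1$, the coefficient of $x^2$ in $u$ does not divide $d(T(u))$. A nontrivial factorization of $d$ would therefore give one of $D$.
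\end{proof}

Fix finitely many positive definite Toeplitz matrices $\Gamma_1,\dots,\Gamma_J$, no two of them proportional. The matrix $A_0=c_1\Id-X\in\mathcal T$ is positive semidefinite, with kernel spanned by $v_1$. Choose an open ball $\cB\subset\mathcal T$ around $A_0$ so small that, for all $g$ and $A\in\cB$, the smallest eigenvalue $\lambda_g(A)$ of $\Gamma_gA$ is simple, its eigenvector lies in $E_+$, and the other eigenvalues are positive. Then $\lambda_g$ is analytic on $\cB$. Let $\cB_+$ be the open convex set of positive definite members of $\cB$, and put $\xi=((-1)^t)_{t\le n}$.

\begin{lemma}\label{rigid}
If $\lambda_g=\lambda_h$ on $\cB_+$ for some $g\ne h$, then $n$ is even and $\Gamma_g-\Gamma_h$ is a multiple of $\xi\xi^T$.
\end{lemma}

\begin{proof}
By analyticity $\lambda_g=\lambda_h$ on $\cB$. If $A\in\cB$ is singular with unit null vector $v$, the derivative of $\lambda_g$ at $A$ in the direction $\Id$ is $1/(v^T\Gamma_g^{-1}v)$. Let $\Delta$ be the restriction of $\Gamma_g^{-1}-\Gamma_h^{-1}$ to $E_+$. Then $v^T\Delta v=0$. The adjugate of $A|_{E_+}$ is a nonzero multiple of $vv^T$, so the form
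\[
A\mapsto\tr\{\Delta\operatorname{adj}(A|_{E_+})\}
\]
vanishes at every singular $A\in\cB$. Such matrices are obtained by subtracting $\lambda_{\min}(A)\Id$ from any $A$ near $A_0$, and they give infinitely many points of the projective curve $d=0$. The form has degree $N-1$. By Lemma \ref{irred} and B\'ezout's theorem it is identically zero.

Thus $v^T\Delta v=0$ whenever $v$ spans the kernel of $A|_{E_+}$ for some $A\in\mathcal T$. Taking $A=X-c_j\Id$ gives $v_j^T\Delta v_j=0$. Now take $a=c_j$ and $b=c_k$ in \eqref{rankone}, with $j\ne k$. If $w$ is in the kernel, multiplication by $v_j^T$ gives $e^Tw=0$, and then $w\in\operatorname{span}(v_j,v_k)$. The kernel is therefore spanned by $v_j/\beta_j-v_k/\beta_k$, and $v_j^T\Delta v_k=0$. Hence $\Delta=0$.

It follows that the Toeplitz matrix $\Gamma_g-\Gamma_h=[\delta_{|r-c|}]$ annihilates every $e_t+e_{n+1-t}$. Its first two rows give
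\[
\delta_k+\delta_{n-1-k}=0\quad(0\le k\le n-1),\qquad \delta_k+\delta_{n-3-k}=0\quad(0\le k\le n-3).
\]
So $\delta$ has period two. It is zero if $n$ is odd, and $\delta_k=(-1)^k\delta_0$ if $n$ is even.
\end{proof}

Let $U$ be uniform on the unit sphere. For $A\in\cB_+$ define the entire function
\[
\mathcal N_g(s,A)=E\big(U^T\Gamma_g^{1/2}A\Gamma_g^{1/2}U\big)^{-s},\qquad s\in\mathbb C .
\]

\begin{lemma}\label{indep}
There are $A_1,\dots,A_J\in\cB_+$ for which $\det[\mathcal N_g(s,A_h)]_{g,h\le J}$ is not identically zero in $s$.
\end{lemma}

\begin{proof}
By Laplace's method, as $s\to+\infty$,
\begin{equation}\label{laplace}
\mathcal N_g(s,A)\sim C_n\,s^{-(n-1)/2}\lambda_g(A)^{-s}b_g(A),\qquad b_g(A)=\prod_{\lambda'}\Big(\frac{\lambda'}{\lambda_g(A)}-1\Big)^{-1/2}.
\end{equation}
Here $C_n>0$ depends only on $n$, and $\lambda'$ runs over the other $n-1$ eigenvalues of $\Gamma_gA$.

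Put $g$ and $h$ in the same class if $\lambda_g/\lambda_h$ is constant on $\cB_+$. Rescaling $\Gamma_g$ multiplies a row of the determinant by a function with no zeros. We may therefore assume that $\lambda_g$ is the same function throughout each class.

We claim that the functions $b_g$ of one class are linearly independent on every nonempty open subset of $\cB_+$. Suppose the class has more than one member, and write $\lambda$ for its eigenvalue. By Lemma \ref{rigid}, $n$ is even, $\xi\in E_-$, and $\Gamma_g=\Gamma+a_g\xi\xi^T$, where $\Gamma$ is one member and the $a_g$ are distinct. The eigenvalues on $E_+$ do not depend on $g$. On $E_-$ the matrix $\Gamma-\lambda A^{-1}$ is positive definite, and
\[
\det(\Gamma_gA/\lambda-\Id)=\det(\Gamma A/\lambda-\Id)\{1+a_gr(A)\},\qquad r(A)=\xi^T(\Gamma-\lambda A^{-1})^{-1}\xi .
\]
The function $r$ is analytic on $\cB$. It equals $\xi^T\Gamma^{-1}\xi$ at $A_0$, where $\lambda=0$, and is strictly larger on $\cB_+$. So it is not constant on any open set. Up to a common positive factor, $b_g=(1+a_gr)^{-1/2}$. These functions of $r$ are linearly independent on any interval, since they have distinct branch points, apart from the one constant function. This proves the claim.

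By analyticity we can choose $A_*\in\cB_+$ and a direction $B\in\mathcal T$ along which the derivatives of $\log\lambda_g$ at $A_*$ differ from class to class. Number the classes $1,2,\dots$ so that these derivatives $d_1>d_2>\cdots$ decrease, and let $l(g)$ be the class of $g$. First put $A_h=A_*+\epsilon\,l(h)B$. For a permutation $\tau$,
\[
\sum_g\log\lambda_g(A_{\tau(g)})=\sum_g\log\lambda_g(A_*)+\epsilon\sum_gd_{l(g)}\,l(\tau(g))+O(\epsilon^2).
\]
By the rearrangement inequality, for small $\epsilon>0$ the left side is minimized exactly by the permutations that preserve the classes. This remains true after a small perturbation of the $A_h$, and all such permutations still give the same value. By the claim, we can perturb so that $\det[b_g(A_h)]_{l(g)=l(h)=l}\ne0$ for every class $l$. By \eqref{laplace}, the determinant in the lemma is then asymptotic to a positive function of $s$ times the product of these nonzero numbers.
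\end{proof}

To prove the theorem, suppose that two parameters give the same law. Let $\Gamma_1,\dots,\Gamma_J$ be the distinct matrices that occur in either. They have unit diagonal, so no two are proportional. Put $\mu_g=\pi_gH_g-\pi_g'H_g'$, with weight zero for an absent group.

In group $g$, the variable $\by^TA\by$ is a product of three independent factors: $\sigma^2$, a $\chi_n^2$ variable, and $U^T\Gamma_g^{1/2}A\Gamma_g^{1/2}U$. For real $s$, the number $E(\chi_n^2)^{-\ii s}$ is not zero, because the gamma function has no zeros. Equating the two values of $E(\by^TA_h\by)^{-\ii s}$ gives
\[
\sum_{g=1}^J\mathcal N_g(\ii s,A_h)\int\sigma^{-2\ii s}\,d\mu_g(\sigma)=0,\qquad h=1,\dots,J .
\]
By Lemma \ref{indep}, this system is nonsingular for $s$ outside a discrete set. By continuity the integrals vanish for all real $s$. They are Fourier transforms in $\log\sigma$, so every $\mu_g$ is zero. \qed

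\section{Proof of Theorem \ref{thm2}}

The sets $\Theta_L$ increase with $L$, and the true $\vartheta$ lies in some $\Theta_{L_0}$. Give the $H_g$ the weak topology. Then $\Theta_{L_0}$ is a finite disjoint union, over $G$, of compact sets, and $\vartheta\mapsto\psi_\vartheta$ is continuous on it.

The empirical characteristic function is an average of bounded independent terms, so $E\|\hat\psi-\psi_\vartheta\|^6\le CI^{-3}$. By the Borel--Cantelli lemma, $\|\hat\psi-\psi_\vartheta\|\le I^{-1/4}$ for all large $I$, almost surely. For those $I$ we have $\hat\vartheta\in\Theta_{L_0}$ and $\|\psi_{\hat\vartheta}-\psi_\vartheta\|\le2I^{-1/4}$. By Theorem \ref{thm1}, every limit point of $\hat\vartheta$ is a relabeling of $\vartheta$. This proves the first statement.

Relabel $\hat\vartheta$ to be closest to $\vartheta$. The quantities in \eqref{label} are continuous in the parameter, so almost surely $\hat z_1$ eventually maximizes $\eta_g=\Pr(z_1=g\mid\by_1)$. Given $\by_1$, the label $z_1$ is independent of the other series. Hence $\Pr(\hat z_1=z_1)=E\eta_{\hat z_1}\to E\max_g\eta_g$ by dominated convergence. The individuals are exchangeable, which completes the proof. \qed

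\section{Proof of Theorem \ref{thm3}: Upper Bound}
\label{upper}

We use the summary $\bb_i=F(\hat\gamma_i)$. In setting (C), $F$ is the identity. In setting (H), $F(x)=(x_1,\dots,x_q)/x_0$. The law of $\bb_i$ is then free of $\sigma_i$, so we take $\sigma_i=1$ and normalize each group to have $\int f_g=1$. In either case $Q_g=1/f_g$ ranges over a compact set $\mathcal Q$ of positive elements of $\cP_p$. Put $b(Q)=F(\gamma(0),\dots,\gamma(q))$, and define the multilinear forms
\[
\Lambda_j[u_1,\dots,u_j]=\int f^ju_1\cdots u_j,\qquad u_1,\dots,u_j\in\cP_q .
\]
We write $O_1(\cdot)$ for a bound that holds for a function and for its first derivatives in the parameters, uniformly on a fixed neighborhood of the parameter set concerned.

\subsection{Cumulants of the Summary}

The error in \eqref{cum} is $O_1(1/n)$. Indeed, the trace is a sum over closed paths. A path with given steps fits at all but $O(\text{sum of the step lengths})$ of the $n$ starting points, and the Fourier coefficients of $f$ and of its derivatives in $Q$ decay geometrically. In particular, $Z=\hat\gamma-E\hat\gamma$ is $O(n^{-1/2})$ in every $L^r$. The score of $\by$ with respect to $Q$ is $O(\sqrt n)$ in every $L^r$.

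Let $\tilde F$ be the Taylor polynomial of degree $2m$ of $F$ at $E\hat\gamma$.

\begin{lemma}\label{trunc}
Fix $\eta>0$ and a monomial $h$ of degree at most $m$. Let $B$ be a Borel subset of a fixed bounded set. Uniformly in $B$,
\[
E_Q\{h(\bb)1_B(\bb)\}=\begin{cases}E_Q\,h(\tilde F(\hat\gamma))+O_1(n^{-m})&\text{if $B$ contains the $\eta$-ball at $b(Q)$},\\ O_1(n^{-m})&\text{if }\operatorname{dist}(b(Q),B)\ge\eta .\end{cases}
\]
In the second case the exponent $m$ may be replaced by any constant.
\end{lemma}

\begin{proof}
In the first case, the difference $h(\bb)1_B(\bb)-h(\tilde F(\hat\gamma))$ is at most $C|Z|^{2m+1}(1+|Z|)^C$ in absolute value. This follows from Taylor's theorem for small $Z$, and from boundedness of $h1_B$ otherwise. Differentiating a Taylor polynomial with respect to its center leaves only a term of top degree. So the derivative of the difference in $Q$, at fixed $\by$, is at most $C|Z|^{2m}(1+|Z|)^C$. The derivative of the expectation is the expectation of this derivative plus the expectation of the difference times the score. Both are $O(n^{-m})$. In the second case $|h(\bb)1_B(\bb)|\le C_r|Z|^r$ for every $r$, and the same argument applies.
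\end{proof}

\begin{lemma}\label{tree}
For $j\le m$, the tensor of $j$th cumulants of $\tilde F(\hat\gamma)$ is $n^{1-j}\{\Psi_j(Q)+O_1(1/n)\}$, where $\Psi_j$ is smooth and $\Psi_1=b$. In setting (C), $\Psi_j=2^{j-1}(j-1)!\,\Lambda_j$. In setting (H), for $j\ge2$ and $Q\in\mathcal Q$, the entry of $\Psi_j$ with indices $k_1,\dots,k_j$ is
\[
2^{j-1}(j-1)!\,\Lambda_j[\cos k_1\omega-\rho(k_1),\dots,\cos k_j\omega-\rho(k_j)]
\]
plus a polynomial in the entries of $\Lambda_1,\dots,\Lambda_{j-1}$.
\end{lemma}

\begin{proof}
Only setting (H) with $j\ge2$ needs an argument. By multilinearity, consider the joint cumulant of $j$ nonconstant monomials in $Z$, with $R$ factors in all. Arrange the factors in $j$ rows. The Leonov--Shiryaev formula \citep[Theorem 2.3.2]{brillinger2001} expresses this cumulant as a sum, over the partitions of the factors that connect all rows, of products of the cumulants of the blocks. Blocks of size one contribute zero. By \eqref{cum}, a partition with $l$ blocks is $O_1(n^{l-R})$.

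Join each row to each block by one edge for every factor they share. This graph is connected, with $j+l$ vertices and $R$ edges. So $l-R\le1-j$, with equality exactly for trees. In a tree each block meets each row at most once, and hence has size at most $j$. A block of size $j$ meets every row. It must then be the only block, since any other would close a cycle, and so all the monomials are linear. This partition gives the displayed term, because the differential of the $k$th coordinate of $F$ at $(1,\rho)$ is $dx_k-\rho(k)\,dx_0$. The other trees involve only $\Lambda_2,\dots,\Lambda_{j-1}$ and derivatives of $F$ at $(1,\rho)$, which are polynomials in $\rho$.
\end{proof}

\subsection{The Cumulants Determine the Coefficients}

The next lemma is the reason that unknown variances cost nothing when $K\ge5$.

\begin{lemma}\label{span}
Let $q\ge4$, $f>0$ and $V=\{u\in\cP_q:\int uf=0\}$. For each $j\ge2$, products of $j$ elements of $V$ span $\cP_{jq}$.
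\end{lemma}

\begin{proof}
Let $\ell$ be a linear functional on $\cP_{2q}$ that annihilates all products of two elements of $V$. Put $\mu(a)=\int af$. The symmetric form $\ell(ab)$ on $\cP_q$ vanishes on $\ker\mu\times\ker\mu$, so
\[
\ell(ab)=\mu(a)\nu(b)+\nu(a)\mu(b)
\]
for some linear $\nu$. Write $\mu'(a)=\mu(xa)$, and define $\mu''$ and $\nu'$ similarly. On $\cP_{q-1}$ the identity $\ell((xa)b)=\ell(a(xb))$ says that $\mu'\wedge\nu=\mu\wedge\nu'$. Since $\mu$ and $\mu'$ are independent there, wedging with each of them shows that $\nu$ and $\nu'$ lie in their span. Substituting back gives, on $\cP_{q-1}$,
\[
\nu=\alpha_1\mu+\alpha_2\mu',\qquad \nu'=\alpha_3\mu-\alpha_1\mu' .
\]
The first equation also gives $\nu'=\alpha_1\mu'+\alpha_2\mu''$ on $\cP_{q-2}\supset\cP_2$. Thus $\alpha_3-2\alpha_1x-\alpha_2x^2$ is orthogonal to $\cP_2$ under the weight $f$, and so it is zero. Hence $\nu=0$ on $\cP_{q-1}+x\cP_{q-1}=\cP_q$, and $\ell=0$. This is the case $j=2$.

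The space $V$ contains the orthogonal polynomials of degrees $q-1$ and $q$ for the weight $f$, which are coprime. Their multiples by elements of $\cP_d$ span $\cP_{d+q}$ when $d\ge q$. The lemma follows by induction.
\end{proof}

\begin{lemma}\label{stable}
For $Q,Q'\in\mathcal Q$, put $\Delta=\sum_{j\le m}|\Psi_j(Q)-\Psi_j(Q')|$. Then $|Q-Q'|\le C\Delta$.
\end{lemma}

\begin{proof}
We first show that $|\Lambda_j-\Lambda_j'|\le C\Delta$ for $j\le m$. This is immediate in setting (C). In setting (H) it holds for $j=1$ by the normalization. Suppose that it holds below $j$. Lemma \ref{tree} and $|\rho-\rho'|\le\Delta$ give $|\int(f^j-f'^j)u|\le C\Delta$ for each product $u$ of $j$ of the functions $\cos k\omega-\rho(k)$, $1\le k\le q$. These products span $\cP_{jq}$ by Lemma \ref{span}. By compactness of $\mathcal Q$, each $\cos k\omega$ with $k\le jq$ is a combination of them with uniformly bounded coefficients. This completes the induction.

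Now $Q'-Q\in\cP_p\subset\cP_{mq}$, and $y\mapsto y^{-m}$ has derivative below $-c$ on the range of $Q$ and $Q'$. Therefore
\[
c|Q-Q'|^2\le\int(Q'-Q)(f^m-f'^m)\le C|Q-Q'|\,\Delta .\qedhere
\]
\end{proof}

\subsection{The Estimator}

By \eqref{class}, there is a constant $\eta>0$ such that the points $b(Q_g)$ are more than $10\eta$ apart. Split the individuals into two halves. From the first half choose points $a_1,\dots,a_G$, more than $10\eta$ apart, such that the $\eta$-ball at each holds at least a fraction $1/(2M)$ of the summaries.

For $n\ge n_0$, the $\eta$-ball at each $b(Q_g)$ has probability at least $3/(4M)$, and the complement of their union has probability at most $1/(4M)$. So, except with probability $Ce^{-cI}$, such points $a_g$ exist, and any choice satisfies $|a_g-b(Q_g)|\le2\eta$ after relabeling. Condition on the first half and on this event. Let $B_g$ be the ball of radius $5\eta$ at $a_g$. Let $\Theta$ be the compact set of parameters $\vartheta=(\pi_g,Q_g)_g$ in our class with $|a_g-b(Q_g)|\le2\eta$ for all $g$.

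For $\vartheta\in\Theta$, let $\Psi^{(n)}(\vartheta)$ list the probabilities $\Pr(\bb\in B_g)$ and $n^{j-1}$ times the $j$th cumulants of $\bb$ given $\bb\in B_g$, for $j\le m$ and $g\le G$. These are computed under the exact mixture. The ball $B_g$ contains the $\eta$-ball at $b(Q_g)$ and is farther than $\eta$ from the other $b(Q_h)$, also on a fixed neighborhood of $\Theta$. Cumulants are polynomials in moments, so Lemmas \ref{trunc} and \ref{tree} give
\[
\Psi^{(n)}(\vartheta)=\big(\pi_g,\Psi_1(Q_g),\dots,\Psi_m(Q_g)\big)_{g\le G}+O_1(1/n).
\]
The error term has Lipschitz constant $O(1/n)$ on $\Theta$. For close pairs this is the mean value theorem, and for other pairs it follows from the uniform bound. By Lemma \ref{stable}, for $n\ge n_0$,
\begin{equation}\label{inverse}
|\vartheta-\vartheta'|\le C|\Psi^{(n)}(\vartheta)-\Psi^{(n)}(\vartheta')|,\qquad\vartheta,\vartheta'\in\Theta .
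\end{equation}

Let $\hat\Psi$ be the empirical version of $\Psi^{(n)}$ from the second half, and let $\hat\vartheta$ minimize $|\hat\Psi-\Psi^{(n)}(\cdot)|$ over $\Theta$. If any step is undefined, return a fixed parameter. Except with probability $Ce^{-cI}$, each $B_g$ receives at least $cI$ points. Given $\bb\in B_g$, every moment of $\sqrt n\{\bb-b(Q_g)\}$ is bounded. For group $g$ this follows from the moment bounds on $Z$, and for the other groups from the last sentence of Lemma \ref{trunc}. The empirical cumulants of this vector therefore have mean squared error $O(1/I)$.

The entries of $\hat\Psi$ of order $j$ thus have mean squared error $O(n^{2(j-1)}n^{-j}/I)=O(n^{j-2}/I)$, and the frequencies have mean squared error $O(1/I)$. The loss is bounded and $\Phi$ is Lipschitz in $Q$. By \eqref{inverse}, the risk is at most $C(n^{m-2}/I+e^{-cI})$. Since $m\ge2$, this proves the upper bound. \qed

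\section{Proof of Theorem \ref{thm3}: Lower Bound}
\label{lower}

For $|a|\le1/2$ consider the seasonal AR($p$) density
\[
f_a=\frac{1-a^2}{1-2a\cos p\omega+a^2}\in[1/3,3].
\]
It has $\Phi=(0,\dots,0,a)$ and $\gamma(kp)=a^{|k|}$, and all other autocovariances are zero. Since $p>q$, the mean of $\hat\gamma$ does not depend on $a$. Let $W=\sqrt n(\hat\gamma-E\hat\gamma)$, with density $p_a$ and moment generating function $\cM_a$, and put $\Gamma_a=T(f_a)$. All moments of $W$ are bounded. For complex $\zeta$ with $|\zeta|\le c\sqrt n$,
\begin{equation}\label{series}
\log\cM_a(\zeta)=\sum_{j\ge2}\frac{2^{j-1}}{j}\,n^{-j/2}\tr\{(\Gamma_aT(u_\zeta))^j\}.
\end{equation}

The $j$th trace is a sum over closed paths. The factors $\Gamma_a$ make steps $k_1p,\dots,k_jp$, and the other factors make steps of length at most $q$. If $j<m$, then $jq<p$, so a path can close only if $\sum k_l=0$. Its weight $a^{\sum|k_l|}$ is then even in $a$. The terms with $j<m$ therefore agree exactly at $a=\pm\epsilon$. Since $\|\Gamma_\epsilon-\Gamma_{-\epsilon}\|\le C\epsilon$, summing the other terms gives
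\begin{equation}\label{match}
|\log\cM_\epsilon(\zeta)-\log\cM_{-\epsilon}(\zeta)|\le\epsilon n\big(C|\zeta|/\sqrt n\big)^m,\qquad|\zeta|\le c\sqrt n .
\end{equation}
For real $s$ and $v$ with $|s|\le c\sqrt n$, we also have
\begin{equation}\label{decay}
|\cM_a(s+\ii v)|\le\cM_a(s)\,(1+c|v|^2/n)^{-cn}.
\end{equation}
To see this, tilt by $e^{s\cdot W}$. The series stays Gaussian, with covariance $\Gamma'=\{\Gamma_a^{-1}-2T(u_s)/\sqrt n\}^{-1}$, whose eigenvalues lie in $[1/4,4]$. The ratio $|\cM_a(s+\ii v)|/\cM_a(s)$ equals $\prod_r(1+4\lambda_r^2/n)^{-1/4}$, where the $\lambda_r$ are the eigenvalues of $\Gamma'T(u_v)$. They satisfy $|\lambda_r|\le C|v|$ and $\sum\lambda_r^2\ge cn|v|^2$, so a fixed proportion of them exceed $c|v|$ in absolute value. The constants in \eqref{series}--\eqref{decay} depend only on $K$.

\begin{lemma}\label{hell}
For $n\ge n_0$ and $0<\epsilon\le1/2$, we have $\int(\sqrt{p_\epsilon}-\sqrt{p_{-\epsilon}})^2\,dw\le C\epsilon^2n^{2-m}$.
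\end{lemma}

\begin{proof}
Put $\delta=\epsilon n^{1-m/2}$. We split the integral into three regions.

The region $\delta|w|^m>1$ contributes at most $\delta^2(E_\epsilon+E_{-\epsilon})|W|^{2m}\le C\delta^2$.

On $|w|>n^{1/8}$, the data processing inequality bounds the contribution by the corresponding integral for the densities of $\by$. Let $\dot\ell_a$ be the score of $\by$, so that $E_a\dot\ell_a^4\le Cn^2$. By the Cauchy--Schwarz inequality, this integral is at most
\[
\frac\epsilon2\int_{-\epsilon}^\epsilon E_a\big[\dot\ell_a^2\,1\{|W|>n^{1/8}\}\big]\,da\le C\epsilon^2n\sup_a\Pr\nolimits_a(|W|>n^{1/8})^{1/2}\le C\delta^2 .
\]

Finally let $|w|\le n^{1/8}$ and $\delta|w|^m\le1$. The covariance $\Sigma$ of $W$ under $a=\epsilon$ has eigenvalues in $[c,C]$. Put $s=\Sigma^{-1}w$. Fourier inversion gives
\begin{equation}\label{invert}
p_a(w)=(2\pi)^{-K}e^{-s\cdot w}\int\cM_a(s+\ii v)e^{-\ii v\cdot w}\,dv .
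\end{equation}
For bounded $v$, \eqref{series} shows that
\[
\cM_\epsilon(s+\ii v)e^{-\ii v\cdot w}/\cM_\epsilon(s)=\exp\{-v^T\Sigma v/2+O(n^{-1/8})\}.
\]
The bound \eqref{decay} controls large $v$ uniformly. Hence $p_\epsilon(w)\ge c\,\cM_\epsilon(s)e^{-s\cdot w}$.

Next we subtract the two versions of \eqref{invert}. By \eqref{match} and $\delta|s|^m\le C$, we have $\cM_{-\epsilon}(s)\le C\cM_\epsilon(s)$. For $|v|\le c\sqrt n$, use $|e^x-e^y|\le|x-y|\max(|e^x|,|e^y|)$ together with \eqref{match} and \eqref{decay}. This part of the integral is at most $C\delta(1+|s|)^m\cM_\epsilon(s)$.

For $|v|>c\sqrt n$ and $\zeta=s+\ii v$, we use
\[
\partial_a\log\cM_a(\zeta)=n^{-1/2}\tr\big[\{\Gamma_a^{-1}-2T(u_\zeta)/\sqrt n\}^{-1}\Gamma_a^{-1}(\partial_a\Gamma_a)T(u_\zeta)\big].
\]
The matrix in braces has Hermitian part at least $c\Id$, so this derivative is $O(\sqrt n|\zeta|)$. Also $1\le\cM_a(s)\le\exp(Cn^{1/4})$. By \eqref{decay}, this part of the integral is at most $C\epsilon e^{-cn}\le C\delta\cM_\epsilon(s)$.

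Altogether, $|p_\epsilon(w)-p_{-\epsilon}(w)|\le C\delta(1+|w|)^mp_\epsilon(w)$ in the third region. Its contribution is at most $\int(p_\epsilon-p_{-\epsilon})^2/p_\epsilon\,dw\le C\delta^2$, with the integral taken over that region.
\end{proof}

Take equal weights and $\sigma_i=1$. Give the first group the density $f_\epsilon$ or $f_{-\epsilon}$, and give group $g\ge2$ the fixed density $1/\{1-(g/2G)\cos\omega\}$. Both mixtures satisfy \eqref{class} when $M$ exceeds a threshold depending on $G$. Their coefficient lists are at distance at least $\epsilon$ under every matching.

By convexity, Lemma \ref{hell} also bounds the squared Hellinger distance between the two mixtures. Choose $\epsilon^2=c\min(1,n^{m-2}/I)$ with $c$ small. The laws of $(\mathbf S_1,\dots,\mathbf S_I)$ are then within total variation distance $1/2$. Le Cam's two-point bound \citep[Theorem 2.2]{tsybakov2009} gives $\mathcal R(n,I)\ge c\epsilon^2$. This argument applies in both settings, for every $K\ge2$. \qed

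\section{Proof of Theorem \ref{thm4}}

Put $L=\log I/\log n$.

\subsection{Lower Bound}

Use the densities $f_{\pm\epsilon}$ of Section \ref{lower}, now with $m=\lceil C_1L\rceil$, $p=mq$ and $\epsilon=cp^{-\beta}$. They belong to $\mathcal F_\beta$ for small $c$, and $\int(f_\epsilon-f_{-\epsilon})^2\ge c\epsilon^2$. Apply \eqref{invert} with $s=0$. Use \eqref{match} for $|v|\le n^{1/4}$ and \eqref{decay} for the other $v$; their constants do not depend on $p$. For large $n$ this gives
\[
\sup_w|p_\epsilon(w)-p_{-\epsilon}(w)|\le n^{C-m/8}+e^{-c\sqrt n}.
\]
By \eqref{series} and the Chernoff bound, $\Pr(|W|>\sqrt n)\le Ce^{-cn}$. The total variation distance for one individual is therefore at most $n^C(n^{-m/8}+e^{-c\sqrt n})$. This is below $1/(2I)$ for a large constant $C_1$, in the stated range of $I$. The two-point bound gives a risk of at least $c\epsilon^2\ge cL^{-2\beta}$.

\subsection{Upper Bound}

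The risk is bounded, so we may assume that $L$ is large. Put $m=\lfloor c_1L\rfloor$ for a small constant $c_1\le1$. We use only $\hat\gamma(0)$ and $\hat\gamma(1)$. Let $\Gamma=T(f)$, $A_0=\Gamma$ and $A_1=\Gamma^{1/2}X\Gamma^{1/2}$. Define two linear functionals on polynomials in $x=(x_0,x_1)$ by
\[
\cL_n\{(v\cdot x)^j\}=n^{-1}\tr\{(v_0A_0+v_1A_1)^j\},\qquad \cL(P)=\int P(f,f\cos\omega).
\]
By the first equality in \eqref{cum}, $\cL_n$ of a monomial of degree $j\ge1$ is a joint cumulant of $(\hat\gamma(0),\hat\gamma(1))$ multiplied by $n^{j-1}/\{2^{j-1}(j-1)!\}$. Let $\hat\cL$ be the version that uses empirical cumulants. Put $\cK=\{x:1/M\le x_0\le M,\ |x_1|\le x_0\}$.

\emph{Approximation.} Let $\mathsf T_k$ be the Chebyshev polynomial, so that $\gamma(k)$ is the integral of $x_0\mathsf T_k(x_1/x_0)$ along $x=(f,f\cos\omega)$. Let $r_k$ be the Taylor polynomial of degree $m-k$ of $x_0^{1-k}$ at $M$. Then
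\[
P_k(x)=x_0^k\,\mathsf T_k(x_1/x_0)\,r_k(x_0)
\]
is a polynomial of degree at most $m$. Cauchy's estimate on the circle of radius $M-1/(2M)$ about $M$ shows that $|P_k-x_0\mathsf T_k(x_1/x_0)|\le C^{k+1}e^{-c(m-k)}$ on $\cK$. For a small $c_2$ and all $k\le c_2m$, it follows that
\[
|\cL(P_k)-\gamma(k)|\le Ce^{-cm},\qquad \sup_\cK|P_k|\le C .
\]
Since $\cK$ has interior points, the absolute values of the coefficients of $P_k$ sum to at most $C^m$.

\emph{Bias.} We claim that for $P$ of degree at most $m$,
\begin{equation}\label{bias}
|\cL_n(P)-\cL(P)|\le Cm^8n^{-1/2}\sup_\cK|P| .
\end{equation}
As in the Weyl functional calculus \citep{anderson1969}, consider the entire function
\[
h(v)=n^{-1}\tr e^{\ii(v_0A_0+v_1A_1)}-\int e^{\ii f(v_0+v_1\cos\omega)} .
\]
The joint numerical range of $(A_0,A_1)$ lies in $\cK$, so $|h(v)|\le2\exp\{\sup_{x\in\cK}(-\operatorname{Im}v\cdot x)\}$. By the Paley--Wiener--Schwartz theorem \citep[Theorem 7.3.1]{hormander1983}, $h$ is the Fourier transform of a distribution supported in the convex set $\cK$. Differentiating at zero shows that this distribution acts on polynomials as $\cL_n-\cL$.

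For real $v$, compare $\Gamma$ with the circulant matrix whose eigenvalues are $f(2\pi j/n)$. Their squared Frobenius distance is
\[
\sum_{|k|<n}(n-|k|)\Big\{\sum_{l\ne0}\gamma(k+ln)\Big\}^2\le C\sum_kk^2\gamma(k)^2\le C,
\]
by the Cauchy--Schwarz inequality. The same bound holds for $X$. The square root is Lipschitz in Frobenius norm on matrices with spectrum in $[1/M,M]$. So $v_0A_0+v_1A_1$ is within Frobenius distance $C|v|$ of the circulant with symbol $f\cdot(v_0+v_1\cos\omega)$. Passing to that circulant changes the normalized trace in $h$ by at most $C|v|n^{-1/2}$. The resulting Riemann sum is within $C|v|/n$ of the integral, since $f$ has bounded variation. Hence $|h(v)|\le C|v|n^{-1/2}$.

Let $\chi$ be a smooth cutoff equal to one near $\cK$, supported within distance $m^{-2}$ of $\cK$, and with $j$th derivatives $O(m^{2j})$. Markov's inequality for convex bodies \citep{wilhelmsen1974} states that $\sup_\cK|\nabla P|\le Cm^2\sup_\cK|P|$. Iterating it and using Taylor's formula gives $\|\chi P\|_{C^4}\le Cm^8\sup_\cK|P|$. The Fourier transform of $\chi P$ is at most $C\|\chi P\|_{C^4}(1+|v|)^{-4}$ in absolute value. Integrating it against $h$ proves \eqref{bias}.

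\emph{Sampling error.} We have $|\hat\gamma(1)|\le\hat\gamma(0)\le M\chi_n^2/n$ and $m\le n$, so moments of order $j\le2m$ are at most $C^j$. By Chebyshev's inequality, with probability at least $1-C^mI^{-1/2}$, all empirical moments of order at most $m$ are within $I^{-1/4}$ of their means. A cumulant of order at most $m$ is a sum of at most $m^m$ products of moments, with coefficients at most $m!$. On this event, for $c_1$ small and all $k\le c_2m$,
\[
|\hat\cL(P_k)-\cL_n(P_k)|\le n^{Cm}I^{-1/4}\le I^{-1/8}.
\]

Let $\hat f$ be $\hat\cL(P_0)+2\sum_{1\le k\le c_2m}\hat\cL(P_k)\cos k\omega$, clipped to $[1/M,M]$. By Parseval's identity, its risk is at most
\[
Cm\big(e^{-cm}+m^8n^{-1/2}+I^{-1/8}\big)^2+Cm^{-2\beta}+C^mI^{-1/2}.
\]
Since $m^{2\beta+17}\le n$ and $I\ge n^{m/c_1}$, this is $O(m^{-2\beta})=O(L^{-2\beta})$. \qed

\end{document}
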